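# SCoRE sets in hindsight: The price of choosing the threshold after seeing the data

Claude

*Autonomous unpublished manuscript*

## Abstract

A simultaneous confidence region of excursion (SCoRE) set leaves part of the domain undecided. The threshold function that makes this part smallest depends on the data, and using it destroys coverage. We determine how closely a valid procedure can imitate it. For any known noise law we construct a simultaneous confidence band with finite-sample coverage whose undecided volume, on every data set, is within a constant of that of the best threshold chosen in hindsight and multiplied by $1+\sqrt2$. No smaller multiplier is possible for any SCoRE procedure. A simpler band with multiplier $3$ is also given. For Gaussian noise with arbitrary covariance, it is optimal at every target function, up to constant factors in volume and sample size, among all procedures that tolerate a slightly overstated variance. In contrast, every monotone procedure, including the usual step-down tests, can lose an unbounded factor.

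## 1 Introduction

Spreading an error probability unevenly over many statements is an old idea. It appears in the tolerance regions of Wald (1943) and Tukey (1947), in the error spending of Lan and DeMets (1983), and in weighted multiple testing (Roeder and Wasserman, 2009). The recurring difficulty is that the best allocation depends on the quantity being estimated.

The SCoRE sets of Telschow, Ren and Schwartzman (2023), hereafter TRS, give this difficulty a geometric form. They split a domain $S$ into a region where a target $\mu$ is declared to lie above a level, a region where it is declared to lie below, and an undecided region. Their oracle quantile gains power over a simultaneous confidence band (SCB) by spending error probability only near the level set of $\mu$. Their Metatheorem also allows the threshold to be a function on $S$, but gives no way of choosing it. Once the data are in, one can see which threshold function would have left the least undecided. We ask whether a valid procedure can do nearly as well as this threshold.

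**Our Contributions.** Theorem 1 gives a positive answer under arbitrary dependence. We spend error probability on each part of $S$ in proportion to the volume left undecided there. The resulting band competes with every threshold function of slightly higher coverage, multiplied by $3$. No preimage is estimated, the sample is not split, and $\mu$ need only be measurable.

Our second contribution is the exact price of hindsight. The smallest multiplier for which such a guarantee exists is $1+\sqrt2$ (Theorem 2). It is attained by an SCB, while the lower bound holds for all SCoRE procedures. So the weaker coverage requirement of SCoRE sets does not lower the price.

Our third contribution concerns Gaussian noise. Theorem 3 compares our band with arbitrary procedures, including ones tailored to the true $\mu$. Theorem 4 shows that no monotone procedure has such a guarantee.

**Connections to the Literature.** The confidence regions of Mammen and Polonik (2013) and Sommerfeld et al. (2018), and those in the main theorem of TRS, use a constant threshold for the standardized estimator. Liebl and Reimherr (2023) and Bastian (2026) vary the threshold so that error is spent in proportion to length. Tatti (2021) approximates envelopes of minimal area. In these works the criterion that shapes the threshold does not involve the unknown target. Ours does, which is why coverage becomes a problem.

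Benjamini et al. (2013) construct simultaneous intervals that determine more signs, for independent estimators. Ignatiadis and Huber (2021) learn weights across independent folds. Meinshausen et al. (2011) prove asymptotic optimality relative to the best constant threshold. Rosset et al. (2022) and Dubey and Huo (2026) optimize power for a specified objective. Lehmann et al. (2005) and Li and Dong (2026) study optimality among monotone procedures. We know of no earlier procedure that competes with all threshold functions under arbitrary dependence, with constants free of the number of hypotheses.

Closest in technique are Zrnic and Fithian (2024a,b). From them we take the idea of comparing a data-driven region with a deterministic one built from the true parameter, on the event that the latter covers. Our successive cuts are those of Wald and Tukey. The charging argument in Lemma 1(ii) is the one behind the proportional veto principle (Moulin, 1981).

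**Organization of the Article.** Section 2 fixes notation. Section 3 contains the construction and the sharp multiplier. Section 4 compares the band with other multiple tests, and Section 5 shows that a hypothesis made there is needed. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Notations and Definitions

Let $S$ be a metric space with a finite Borel measure $\lambda$. Targets and data are real Borel functions on $S$. After subtracting the level and dividing by the standard error ($\tau_N\sigma$ in TRS), the level is $0$ and we observe
$$\hat\mu=\mu+G .$$
We write $\mathbb P_*$ for inner probability and $\Phi$ for the standard normal distribution function. Inequalities between vectors, including strict ones, hold in every coordinate.

**Definition 1 (SCoRE Rule).** A *rule*, possibly randomized, assigns Borel sets $\hat{\mathcal U}(x),\hat{\mathcal L}(x)\subseteq S$ to data $x$. Its *undecided region* is $D(x)=S\setminus(\hat{\mathcal U}(x)\cup\hat{\mathcal L}(x))$. It is *correct* if $\hat{\mathcal U}\subseteq\{\mu>0\}$ and $\hat{\mathcal L}\subseteq\{\mu<0\}$. It has *level $\alpha$ for the noise $G$* if, for every $\mu$, it is correct on the data $\mu+G$ with probability at least $1-\alpha$.

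Events concerning competing rules are assumed to be measurable. A threshold $r:S\to[0,\infty]$ defines the rule $\hat{\mathcal U}=\{x\ge r\}$, $\hat{\mathcal L}=\{x\le -r\}$. Its undecided region is $\{|x|<r\}$, and it is correct whenever $|\hat\mu-\mu|<r$ on $S$.

## 3 A Hindsight SCoRE Set Theorem

### 3.1 Assumptions

**(A1)** There are a Borel partition $S_1,\dots,S_n$ of $S$ and a random vector $W\in[0,\infty)^n$ such that $|G(s)|\le W_i$ for all $s\in S_i$.

**(A2)** The law $P$ of $W$ is known and has continuous marginal distribution functions.

We identify $q\in[0,\infty]^n$ with the function equal to $q_i$ on $S_i$.

**Definition 2 (Hindsight Volume).** Let $\mathcal Q_\beta=\{q\in[0,\infty]^n: P(w\le q)\ge1-\beta\}$. For data $x$ and a multiplier $c>0$ put
$$M_\beta(x,c)=\inf_{q\in\mathcal Q_\beta}\lambda\{s:|x(s)|\le c\,q(s)\}.$$

*Remark 1.* For finite $S$ one takes singletons and $W=|G|$, if its marginals are continuous. In general the partition costs little, because the constants in our theorems do not depend on it. Let $G$ have continuous paths on a compact $S$, and let $\eta>0$. Choose the cells so that, with probability at least $1-\eta$, $G$ oscillates by at most $\eta$ on each of them. Put $W_i=\sup_{S_i}|G|+\eta U_i$ with independent uniform $U_i\in[0,1]$. If any function $q$ satisfies $\mathbb P[|G|\le q\text{ on }S]\ge1-\beta$, then $(\inf_{S_i}q+2\eta)_i\in\mathcal Q_{\beta+\eta}$. Up to this slack, $M_\beta$ ranges over all threshold functions. This includes those that are large away from the level set of $\mu$ and constant near it, as with the oracle of TRS.

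### 3.2 Spending Error in Proportion to Undecided Volume

**Definition 3 (Spending).** A *schedule* $f=(f_1,\dots,f_n)$ consists of bounded, nondecreasing, right-continuous functions $[0,\infty)\to[0,\infty)$. Its threshold $r(f)$ is defined recursively by
$$F_i(u)=P(w_1<r_1,\dots,w_{i-1}<r_{i-1},\,w_i\ge u),\qquad r_i=\inf\{u\ge0:F_i(u)\le f_i(u)\},$$
with $\inf\emptyset=\infty$. The error spent on cell $i$ is $e_i(f)=F_i(r_i)$, and the total is
$$e(f)=\sum_ie_i(f)=1-P(w<r(f)).$$
Finally, put $T_a(f)=\sup\{t\ge0:e(tf)<a\}$ and $r(\infty\cdot f)=\inf_{t<\infty}r(tf)$.

We use the schedules
$$\ell_i^{x,c}(u)=\lambda\{s\in S_i:|x(s)|\le cu\}.$$
Given data $x$, the *spending band* is computed in two steps.

> I. Find the exchange rate $\hat t=T_\alpha(\ell^{x,3})$ between error and volume.
>
> II. Use the threshold $\hat r=r(\hat t\,\ell^{x,1})$, and write $\hat D(x)=\{|x|<\hat r\}$.

Each evaluation of $r$ is one pass through the cells, and $\hat t$ can be found by bisection.

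**Theorem 1.** *Assume (A1), (A2) and let $\alpha\in(0,1)$.*

*(a) For every $\mu$, the spending band computed from $\hat\mu$ satisfies*
$$\mathbb P_*\big[\forall s\in S:\ |\hat\mu(s)-\mu(s)|<\hat r(s)\big]\ge1-\alpha .$$

*(b) For all data $x$ and all $\beta\in[0,\alpha)$,*
$$\lambda(\hat D(x))\le\frac{\alpha}{\alpha-\beta}\,M_\beta(x,3).$$

*Remark 2.* Being an SCB, the spending band gives SCoRE sets at all levels at once (TRS, Proposition 2). To tune it to a family $\mathcal C$ of levels, apply the construction to $(s,a)\mapsto\hat\mu(s)-a(s)$ on $S\times\mathcal C$, with cells $S_i\times\mathcal C$ and any finite measure for which this map is measurable.

### 3.3 The Sharp Multiplier

Call $c$ *attainable* if there are $\beta>0$ and $K<\infty$, depending only on $\alpha$ and $c$, with the following property. In every model satisfying (A1) and (A2), some rule of level $\alpha$ has $\lambda(D(x))\le K M_\beta(x,c)$ for all $x$.

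**Theorem 2.** *For every $\alpha\in(0,1)$, the multiplier $c$ is attainable if and only if $c\ge1+\sqrt2$. More precisely:*

*(a) Assume (A1), (A2), let $0<\beta<\alpha/4$ and put $\theta=\sqrt{\beta/\alpha}$. There is a band with the coverage property of Theorem 1(a) such that, for all $x$,*
$$\lambda(D(x))\le\frac{(1-\theta)^2}{1-2\theta}\,M_\beta(x,1+\sqrt2).$$

*(b) Let $0<c<1+\sqrt2$, $K<\infty$ and $\beta,\eta\in(0,1)$. There are a finite $S$ with counting measure and a noise $G$, with $W=|G|$ satisfying (A2), such that every rule has a target $\mu$ with*
$$\mathbb P\big[\text{the rule is correct and }\lambda(D(\hat\mu))\le KM_\beta(\hat\mu,c)\big]\le\eta .$$
*With $3/4+\eta$ on the right, $G$ can be chosen to have the same law as $-G$.*

*Remark 3.* Both halves of the proof lead to the equation $c=2+1/c$. Rare noise of size $1$ makes the target values $0$ and $2$ look alike. Common noise of size $\delta$ moves the value $2$ to $2+\delta$ elsewhere, hiding that it is at risk. This matters only if $c\delta<1$, since otherwise the hindsight threshold also leaves the ambiguous points undecided.

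### 3.4 Bootstrapping the Noise Law

Put $\Delta(P,P')=\sup_{r\in[0,\infty]^n}|P(w<r)-P'(w<r)|$.

**Corollary 1.** *Let $\hat\mu_N=\mu_N+G_N$ satisfy (A1) with a fixed partition and vectors $W_N$ converging in law to $P$. Let $\hat P_N$ be random laws, possibly computed from the same data, with $\Delta_N=\Delta(\hat P_N,P)\to0$ in probability. Suppose that $P$ and $\hat P_N$ have continuous marginals.*

*Then the spending band computed with $\hat P_N$ has asymptotic coverage at least $1-\alpha$ along every sequence $(\mu_N)$. Theorem 1(b) holds with the factor $\alpha/(\alpha-\beta-\Delta_N)$ whenever the denominator is positive.*

A uniform limit theorem on $S$ gives the convergence of the cellwise suprema by continuous mapping. No condition on generalized preimages is needed.

## 4 Hypothesis Testing and the Spending Band

By the duality in TRS (Proposition 1), a rule of level $\alpha$ is a multiple test of all hypotheses $\mu(s)\le0$ and $\mu(s)\ge0$ with strong familywise error control. Such a test need not come from a threshold. We now compare the spending band with these general competitors.

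### 4.1 Optimality at Every Target

**Theorem 3.** *Let $S$ be compact and let $G$ be a centred Gaussian process with continuous paths and unit variance. Let $0<\beta<\alpha<1/3$. Assume (A1), (A2) and*
$$\mathbb P\big[\exists i:\ W_i>\textstyle\inf_{S_i}|G|+1\big]\le\beta/2. \tag{1}$$
*Put $z=\Phi^{-1}(1-\beta/4)$, and let $0<\varepsilon\le1/(15z)$ and $\rho=\sqrt{1-\varepsilon^2}$. If $D$ is the undecided region of any rule of level $\alpha$ for the noise $\rho G$, then for every $\mu$*
$$\mathbb P_*\Big[\lambda\big(\hat D(\varepsilon^{-2}\mu+G)\big)\le\frac{\alpha}{\alpha-\beta}\,\lambda\big(D(\mu+G)\big)\Big]\ge1-3\alpha .$$

*Remark 4.* Condition (1) can always be arranged, by Remark 1. Multiplying the standardized target by $\varepsilon^{-2}$ amounts to multiplying the sample size by $\varepsilon^{-4}$. This factor does not depend on $S$, $\lambda$, the covariance or $\mu$. Since $\rho>0.997$, the competitor is only asked to remain valid when the noise is slightly smaller than nominal. The spending band has this property itself, because $|\rho G|\le W_i$ on $S_i$.

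### 4.2 Monotone Tests Cannot Adapt

**Definition 4 (Monotone Rule).** A nonrandomized rule is *monotone* if $D(x')\subseteq D(x)$ whenever $x'$ arises from $x$ by increasing some positive values and decreasing some negative values.

Fixed thresholds are monotone. So are the step-down tests of Holm (1979) and Romano and Wolf (2005), and all closed tests whose local tests are monotone in $|x|$. The plug-in rule of TRS (Section 3.3) with known noise law is monotone too, since moving the data away from the level shrinks the estimated preimages.

**Theorem 4.** *Let $\alpha<1/4$. For every $m\ge2$ there are a set $S$ of $m^3$ points with counting measure, a centred unit-variance Gaussian noise and a finite set $\mathcal M_m$ of targets such that the following holds as $m\to\infty$.*

*(a) Every monotone rule of level $\alpha$ has a target $\mu\in\mathcal M_m$ with*
$$\mathbb P\big[\lambda(D(\mu+G))\ge m^2/2\big]\ge1-2\sqrt\alpha-o(1).$$

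*(b) If $1\le\tau_m=o(\sqrt{\log m})$, then uniformly over $\mu\in\mathcal M_m$,*
$$\mathbb P\big[\lambda(\hat D(\mu/\tau_m+G))\le2m\big]\to1 .$$

Thus a monotone rule can leave $m/4$ times as much undecided, even when its sample is larger by any factor $o(\log|S|)$. The spending band avoids this by lowering its threshold where much volume is close to being decided. It withdraws that spending when the volume moves far from the level.

## 5 An Example from Scheffé Type Inference

The noise of Scheffé's problem, studied in Section 5 of TRS, shows that $\rho$ cannot be replaced by $1$ in Theorem 3. Let $S$ be the unit sphere of $\mathbb R^d$ with surface measure, and let $G(s)=s^TZ$ with $Z$ standard normal.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $C>0$, and let $\mu\equiv d^{1/3}$. For large $d$ there is a rule of level $\alpha$ for the noise $G$ such that, with probability at least $1-\alpha-o(1)$,*
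$$D(\mu+G)=\emptyset\quad\text{and}\quad\lambda(\hat D(C\mu+G))>0 .$$

This rule exploits the exact value of the variance, and it declares $\mu$ positive even where the data are negative.

## 6 Discussion

TRS gain power by weakening the coverage statement of a band. Our results show that, up to constants, a band with data-dependent shape recovers this gain and every other gain available from varying the threshold.

Some limitations remain. We need control of the noise on all of $S$, whereas TRS need a limit theorem only near the level set. The band in Theorem 2(a) requires evaluating $M_\beta$, so Theorem 1 is the version meant for computation. We have not optimized the constant in Theorem 3: at $\alpha=0.05$ the sample size factor is of order $10^6$, and its interest lies in its independence of the model. Finally, the noise in Theorem 2(b) is not Gaussian. We do not know the best multiplier when only Gaussian noise is allowed.

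## A Auxiliary Lemmata

We set $f_i(0-)=0$ and $f_i(\infty)=f_i(\infty-)=\lim_{u\to\infty}f_i(u)$. When two schedules occur, $F_i^f$ denotes the function $F_i$ belonging to $f$.

**Lemma 1 (Accounting).** *Let $f$ be a schedule and $r=r(f)$.*

*(i) For $u\in[0,\infty)$, $F_i(u)\le f_i(u)$ if and only if $u\ge r_i$. Moreover $f_i(r_i-)\le e_i(f)\le f_i(r_i)$.*

*(ii) If $q\in\mathcal Q_\beta$, then $\sum_{i:\,r_i>q_i}e_i(f)\le\beta$.*

*Proof.* (i) By (A2), $F_i$ is continuous and decreases to $0$. Hence $f_i-F_i$ is nondecreasing and right-continuous, which gives the equivalence. The two bounds follow by letting $u\uparrow r_i$ and by taking $u=r_i$. If $r_i=\infty$, all three quantities vanish.

(ii) The events $\{w_1<r_1,\dots,w_{i-1}<r_{i-1},w_i\ge r_i\}$ are disjoint and have probabilities $e_i(f)$. Those with $r_i>q_i$ lie in the complement of $\{w\le q\}$. ∎

The next lemma says that the threshold does not depend on the schedule below any point that the threshold covers.

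**Lemma 2 (Locality).** *Let $f,g$ be schedules and $v\in[0,\infty)^n$.*

*(i) If $v\le r(f)$ and $g_i\ge f_i$ on $[v_i,\infty)$ for all $i$, then $r(g)\le r(f)$.*

*(ii) If $v<r(f)$ and $g_i\le f_i$ on $[v_i,\infty)$ for all $i$, then $r(g)\ge r(f)$.*

*Proof.* We use induction on $i$.

(i) The claim for smaller indices gives $F_i^g\le F_i^f$. If $u=r_i(f)$ is finite, then $F_i^g(u)\le F_i^f(u)\le f_i(u)\le g_i(u)$. Hence $r_i(g)\le u$.

(ii) Now $F_i^g\ge F_i^f$. For $u$ in the nonempty interval $[v_i,r_i(f))$ we have $F_i^g(u)\ge F_i^f(u)>f_i(u)\ge g_i(u)$. Hence $u<r_i(g)$ by Lemma 1(i). Let $u\uparrow r_i(f)$. ∎

**Lemma 3 (Continuity).**

*(i) If $f\le g$, then $r(g)\le r(f)$ and $0\le e(g)-e(f)\le\sum_i\|g_i-f_i\|_\infty$.*

*(ii) Let $a\in(0,1)$ and $T=T_a(f)$. Then $T>0$, and $e(tf)\le a$ for all finite $t\le T$. If $T<\infty$, then $e(Tf)=a$. In every case $P(w<r(Tf))\ge1-a$.*

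*Proof.* (i) Lemma 2(i) with $v=0$ gives $r(g)\le r(f)$, so $e(g)\ge e(f)$ and $F_i^g\le F_i^f$. If $r_i(g)=r_i(f)$, then $e_i(g)\le e_i(f)$. Otherwise Lemma 1(i) gives
$$e_i(g)\le g_i(r_i(g))\le f_i(r_i(f)-)+\|g_i-f_i\|_\infty\le e_i(f)+\|g_i-f_i\|_\infty .$$
Sum over $i$.

(ii) By (i), $t\mapsto e(tf)$ is continuous and nondecreasing. It vanishes at $0$ by Lemma 1(i). This proves everything except the last claim for $T=\infty$. In that case the events $\{w<r(tf)\}$ decrease to a subset of $\{w\le r(Tf)\}$, and the latter has the same probability as $\{w<r(Tf)\}$ by (A2). ∎

## B Proofs of the Results in Section 3

### B.1 Proof of Theorem 1

(a) Define the deterministic quantities $t^*=T_\alpha(\ell^{\mu,2})$ and $r^*=r(t^*\ell^{\mu,2})$. By Lemma 3(ii), the event $\{W<r^*\}$ has probability at least $1-\alpha$. We show that the band covers on this event.

For $s\in S_i$ and $u\ge W_i$,
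$$|\hat\mu(s)|\le u\ \Longrightarrow\ |\mu(s)|\le2u\ \Longrightarrow\ |\hat\mu(s)|\le3u .$$
Therefore
$$\ell_i^{\hat\mu,1}\le\ell_i^{\mu,2}\le\ell_i^{\hat\mu,3}\quad\text{on }[W_i,\infty). \tag{2}$$
For finite $t\le t^*$ we have $W<r^*\le r(t\ell^{\mu,2})$. Lemma 2 with $v=W$ then yields
$$r(t\ell^{\hat\mu,3})\le r(t\ell^{\mu,2})\le r(t\ell^{\hat\mu,1}). \tag{3}$$
If $t^*=\infty$, taking infima extends (3) to $t=t^*$.

If $t^*<\infty$, the first inequality in (3) gives $e(t^*\ell^{\hat\mu,3})\ge e(t^*\ell^{\mu,2})=\alpha$. Hence $\hat t\le t^*$ in either case. By the second inequality,
$$\hat r=r(\hat t\ell^{\hat\mu,1})\ge r(t^*\ell^{\hat\mu,1})\ge r^*>W .$$
Coverage follows from (A1).

(b) Let $0<t\le\hat t$ be finite and put $r=r(t\ell^{x,1})\ge\hat r$. Lemmas 1(i) and 3 give
$$t\,\lambda(\hat D(x))\le\sum_it\,\ell_i^{x,1}(r_i-)\le e(t\ell^{x,1})\le e(t\ell^{x,3})\le\alpha .$$
Thus $\lambda(\hat D(x))\le\alpha/\hat t$.

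Next let $t\ge0$ be any finite number, let $q\in\mathcal Q_\beta$, and consider the schedule $t\ell^{x,3}$. By Lemma 1, the cells whose threshold exceeds $q_i$ spend at most $\beta$ together, and each other cell spends at most $t\ell_i^{x,3}(q_i)$. Taking the infimum over $q$,
$$e(t\ell^{x,3})\le\beta+tM_\beta(x,3).$$
So $\hat t\ge(\alpha-\beta)/M_\beta(x,3)$, with $\hat t=\infty$ if $M_\beta(x,3)=0$. ∎

### B.2 Proof of Theorem 2

Put $\gamma=1+\sqrt2$, so that $2+1/\gamma=\gamma$. The first assertion follows from (a) and from (b) with $\eta<1-\alpha$.

**Part (a).** Let $\delta_i=\min\{u\ge0:P(w_i>u)\le\beta\}$. Every $q\in\mathcal Q_\beta$ satisfies $q_i\ge\delta_i$. Define
$$k_i^{x,c}(u)=\ell_i^{x,c}(u)\,\mathbf 1\{u\ge\gamma\delta_i\},\qquad a=\alpha(1-\theta),\qquad\kappa=\alpha(1-2\theta).$$
The band uses $\hat t=\kappa/M_\beta(x,\gamma)\in(0,\infty]$ and $\hat r=r(\hat t\,k^{x,1})$.

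*Volume.* Fix $q\in\mathcal Q_\beta$ and a finite $t\in(0,\hat t\,]$, and put $r=r(tk^{x,1})\ge\hat r$. The cells with $r_i\le\gamma q_i$ contribute at most $\lambda\{|x|\le\gamma q\}$ to $\lambda\{|x|<r\}$. In any other cell $r_i>\gamma\delta_i$, so
$$t\,\lambda\{s\in S_i:|x(s)|<r_i\}=t\,k_i^{x,1}(r_i-)\le e_i(tk^{x,1}).$$
These cells also have $r_i>q_i$, so by Lemma 1(ii) they contribute at most $\beta/t$. Optimizing over $q$ and $t$,
$$\lambda(D(x))\le M_\beta(x,\gamma)+\beta/\hat t=(1+\beta/\kappa)\,M_\beta(x,\gamma).$$
Since $\beta=\alpha\theta^2$, this is the stated bound.

*Coverage.* Let $t^*=T_a(k^{\mu,2})$ and $r^*=r(t^*k^{\mu,2})$. The event $\{W<r^*\}$ has probability at least $1-a$. On it, (2) and Lemma 2(ii) give $r(t^*k^{\hat\mu,1})\ge r^*>W$ as before. Since $a+\alpha\theta=\alpha$, it remains to show that $\hat t\le t^*$ outside an event of probability at most $\alpha\theta$.

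We may assume $t^*<\infty$. The deterministic numbers $e_i^*=e_i(t^*k^{\mu,2})$ then sum to $a$. By Markov's inequality, outside an event of probability at most $\beta/\theta=\alpha\theta$,
$$\sum_ie_i^*\,\mathbf 1\{W_i>\delta_i\}\le\theta a. \tag{4}$$
Assume (4), take any $q\in\mathcal Q_\beta$, and let $B=\{i:e_i^*>0,\ W_i\le\delta_i,\ r_i^*\le q_i\}$. By (4) and Lemma 1(ii),
$$\sum_{i\in B}e_i^*\ge(1-\theta)a-\beta=\kappa .$$
For $i\in B$ we have $0<e_i^*\le t^*k_i^{\mu,2}(r_i^*)$, which forces $r_i^*\ge\gamma\delta_i$. So every $s\in S_i$ with $|\mu(s)|\le2r_i^*$ satisfies
$$|\hat\mu(s)|\le2r_i^*+\delta_i\le(2+1/\gamma)\,r_i^*\le\gamma q_i .$$
Hence $e_i^*\le t^*\ell_i^{\hat\mu,\gamma}(q_i)$. Summing over $B$ gives $\kappa\le t^*\lambda\{|\hat\mu|\le\gamma q\}$. As $q$ was arbitrary, $\hat t\le t^*$.

**Part (b).** Let $\delta=1/\gamma$. Since $c\delta<1$ and $c<2+\delta$, there is an $\varepsilon\in(0,1/2)$ with
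$$c(\delta+\varepsilon)<1-\varepsilon,\qquad c(1+\varepsilon)<2+\delta-\varepsilon. \tag{5}$$
Let $S$ be an array with $m\ge1/\beta$ rows and $L$ columns, and fix $p\in(0,1)$. Take the following independent variables:

- a uniformly distributed row $I$;
- signs $\xi_0,\dots,\xi_L$, each equal to $+1$ with probability $p$;
- variables $V(i,j)$, uniform on $[-1,1]$.

Define
$$G(i,j)=\varepsilon V(i,j)+\begin{cases}\xi_j,&i=I,\\ \delta\xi_0,&i\ne I.\end{cases}$$
The marginals of $|G|$ are continuous. Independently of $G$, draw independent uniform columns $J_1,\dots,J_m$ and set $\mu(i,j)=2\cdot\mathbf 1\{j\ne J_i\}$.

The event $A=\{\xi_0=\xi_{J_I}=1\}$ has probability $p^2$. On $A$, the values of $\hat\mu-\varepsilon V$ are as follows.

- In row $I$ they equal $1$ on $B=\{J_I\}\cup\{j\ge1:\xi_j=-1\}$, and $3$ elsewhere.
- In a row $i\neq I$ they equal $\delta$ at $J_i$, and $2+\delta$ elsewhere.

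For each fixed $i$, the threshold equal to $\delta+\varepsilon$ on row $i$ and to $1+\varepsilon$ elsewhere fails only if $I=i$. It therefore lies in $\mathcal Q_\beta$. Choosing $i=I$ and using (5), we get $M_\beta(\hat\mu,c)\le m-1$ on $A$.

On $A$ the data are a function of $(I,B,(J_i)_{i\ne I},V)$. Given $A$ and these variables, $J_I$ is uniform on $B$. Indeed, for $j\in b$,
$$\mathbb P[A,\ I=i,\ J_i=j,\ B=b]=(mL)^{-1}p^{L-|b|+2}(1-p)^{|b|-1},$$
which does not depend on $j$.

A correct rule must leave $(I,J_I)$ undecided, because $\mu$ vanishes there. Given $A$, the variable $|B|-1$ is binomial with parameters $L-1$ and $1-p$. Consequently
$$\mathbb P[\text{correct and }|D|\le Km\mid A]\le Km\,\mathbb E\big[|B|^{-1}\mid A\big]\le\frac{Km}{(1-p)L}.$$
Averaged over the target, the probability in (b) is thus at most $1-p^2+Km/((1-p)L)$. The same bound holds for some fixed target. Choose $p$ close to $1$ and then $L$ large. For symmetric noise take $p=1/2$. ∎

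### B.3 Proof of Corollary 1

The volume bound follows from Theorem 1(b), because $\hat P_N(w\le q)\ge1-\beta-\Delta_N$ for $q\in\mathcal Q_\beta$.

For coverage fix $\eta>0$ and suppose $\Delta_N\le\eta$. Mark quantities computed from $\hat P_N$ with a tilde. For given $r_1,\dots,r_{i-1}$, the function $F_i$ is a difference of two rectangle probabilities. It therefore changes by at most $2\eta$ when $P$ is replaced by $\hat P_N$. The induction in Lemma 2(i) then gives, for every schedule $f$,
$$r(f+2\eta)\le\tilde r(f),\qquad\tilde r(f+2\eta)\le r(f). \tag{6}$$
The second inequality and Lemma 3(i) imply
$$e(f)\le\tilde e(f+2\eta)+\eta\le\tilde e(f)+(2n+1)\eta. \tag{7}$$

Let $h=\ell^{\mu_N,2}$ and define the deterministic threshold
$$\underline r=\inf\{r(th+2\eta):0\le t<\infty,\ e(th)\le\alpha+(2n+1)\eta\}.$$
By Lemma 3(i) and the limit argument in Lemma 3(ii), $P(w<\underline r)\ge1-\alpha-(4n+1)\eta$. By (7), every finite $t\le\tilde T_\alpha(h)$ enters this infimum. So (6) gives $\underline r\le\tilde r(\tilde T_\alpha(h)\,h)$.

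The pathwise argument in B.1 now shows that the band covers whenever $W_N<\underline r$ and $\Delta_N\le\eta$. By Pólya's theorem, the $\Delta$-distance between $P$ and the law of $W_N$ tends to zero. Hence the asymptotic coverage is at least $1-\alpha-(4n+1)\eta$. Let $\eta\downarrow0$. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 3

We use the S-inequality of Latała and Oleszkiewicz (1999). If a closed, convex, symmetric subset $A$ of a separable Banach space has measure at least $2\Phi(u)-1$ under a centred Gaussian law, with $u>0$, then $tA$ has measure at least $2\Phi(tu)-1$ for all $t\ge1$.

Let $G'$ be an independent copy of $G$. Then $H=\varepsilon G+\rho G'$ and $H'=\rho G-\varepsilon G'$ are independent copies of $G$. Put $x=\varepsilon^{-2}\mu+G$ and consider the random target $\nu=\mu+\varepsilon H$. We have
$$\mu+G=\nu+\rho H',\qquad\nu=\varepsilon^2\big(x+(\rho/\varepsilon)G'\big).$$
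By the first identity, the competing rule applied to $\mu+G$ is correct for $\nu$ with probability at least $1-\alpha$. Let $\pi$ be its conditional probability of being incorrect for $\nu$, given $G$ and its own randomization. By Markov's inequality, $\pi\le1/3$ with probability at least $1-3\alpha$.

Fix an outcome with $\pi\le1/3$. Then $x$ and $D=D(\mu+G)$ are fixed and only $G'$ is random. Since $G'$ is symmetric, with probability at least $1/3$ both functions $x\pm(\rho/\varepsilon)G'$ have the declared strict signs on $S\setminus D$. On that event
$$|G'|<(\varepsilon/\rho)|x|\quad\text{on }S\setminus D .$$
In particular $x$ does not vanish on $S\setminus D$.

Let $z_0=\Phi^{-1}(2/3)>0.43$, and note that $z>1>z_0$. Define
$$q=\frac{z\,\varepsilon}{z_0\,\rho}\,|x|\ \text{ on }S\setminus D,\qquad q=\infty\ \text{ on }D .$$
Apply the S-inequality to $A=\{g\in C(S):|g|\le(\varepsilon/\rho)|x|\text{ on }S\setminus D\}$, with $u=z_0$ and $t=z/z_0$. It gives
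$$\mathbb P[|G'|\le q\text{ on }S]\ge2\Phi(z)-1=1-\beta/2 .$$
As $G'$ has unit variance, this forces $q\ge z>1$ everywhere. Together with (1), it shows that the vector $\bar q_i=2\inf_{S_i}q\ge\inf_{S_i}q+1$ belongs to $\mathcal Q_\beta$.

On $S\setminus D$,
$$3\bar q\le6q\le\frac{6}{15\cdot0.43\cdot0.99}\,|x|<|x| .$$
Hence $M_\beta(x,3)\le\lambda(D)$. Theorem 1(b), which holds for every $x$, finishes the proof. ∎

### C.2 Proof of Theorem 4

Let $S$ have $m$ rows and $m^2$ columns, and let $G(i,j)=Z_i$ with independent standard normal $Z_i$. Use singleton cells and $W=|G|$. For columns $J=(J_1,\dots,J_m)$ put $\mu^J(i,j)=m\cdot\mathbf 1\{j\ne J_i\}$. Let $\mu^{i,J}$ equal $\sqrt{\log m}$ on row $i$ and $\mu^J$ elsewhere. The set $\mathcal M_m$ consists of all $\mu^{i,J}$.

(a) Draw $J$ uniformly, let $Z'$ be a further independent standard normal variable, and put $Y_i=\max_{k\ne i}Z_k$. Let $x^{(i)}$ be $\mu^{i,J}+G$ with $Z_i$ replaced by $Z'$. Let $A_i$ be the event that
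$$0<\sqrt{\log m}+Z'\le Y_i \tag{8}$$
and that the rule decides at least half of row $i$ on the data $x^{(i)}$. Put $p_i=\mathbb P[A_i]$. Note that $(x^{(i)},Y_i,\mathbf 1_{A_i})$ is independent of $(J_i,Z_i)$.

On $A_i\cap\{Z_i>Y_i\}$, the data $\mu^J+G$ arise from $x^{(i)}$ by increasing the positive values in row $i$. By monotonicity, every point decided at $x^{(i)}$ stays decided. With conditional probability at least $1/2$ these points include $(i,J_i)$, where $\mu^J$ vanishes, and then the rule is incorrect. The events $\{Z_i>Y_i\}$ are disjoint, so
$$\alpha\ge\frac12\sum_{i=1}^m\mathbb E\big[\mathbf 1_{A_i}(1-\Phi(Y_i))\big].$$
The union bound gives $\mathbb P[m(1-\Phi(Y_i))\le v]\le v$. Hence
$$m\,\mathbb E\big[\mathbf 1_{A_i}(1-\Phi(Y_i))\big]\ge\int_0^{p_i}(p_i-v)\,dv=p_i^2/2 .$$
Thus $p_i\le2\sqrt\alpha$ for some $i$. The probability of (8) tends to one, since $Y_i/\sqrt{2\log m}\to1$ in probability. So more than half of row $i$ is undecided at $x^{(i)}$ with probability at least $1-2\sqrt\alpha-o(1)$. This remains true for some fixed $J$.

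(b) For the target $\mu^{i,J}$ take $q=\Phi^{-1}(1-\alpha/8)$ on row $i$ and $q=\Phi^{-1}(1-\alpha/(8m))$ elsewhere. Then $q\in\mathcal Q_{\alpha/2}$. We have $\sqrt{\log m}/\tau_m\to\infty$, and $m/\tau_m$ is of larger order than $\sqrt{\log m}$. So with probability tending to one, uniformly in $(i,J)$, the inequality $|\mu^{i,J}/\tau_m+G|\le3q$ can hold only at the $m-1$ zeros of the target. Apply Theorem 1(b) with $\beta=\alpha/2$. ∎

## D Proof of the Result in Section 5

Put $b=d^{1/3}$. The rule declares the target positive on all of $S$ if the data have the form $x(s)=b+s^Ty$ with $\|y\|^2\le d+b^2/2$. Otherwise it declares nothing.

It can err only for targets $b+s^Th$ with $\|h\|\ge b$. For such a target, $\|h+Z\|^2$ has mean $d+\|h\|^2$ and variance $2d+4\|h\|^2$. By Chebyshev's inequality the error probability is at most $8d/b^4+16/b^2$, which tends to zero. For $h=0$, the same inequality shows that the rule decides all of $S$ with probability tending to one.

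On the other hand, $\|Z\|>Cb$ with probability tending to one, and then the continuous function $C\mu+G$ has a zero. On the coverage event of Theorem 1(a), the step function $\hat r$ is bounded away from zero. So $\hat D(C\mu+G)$ contains a nonempty open set. ∎
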